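# A SHORT PROOF OF TWO STRONG CONVERGENCE THEOREMS FOR MAXIMAL MONOTONE OPERATORS AND SUPER HYBRID MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed convex set $C$ in a real Hilbert space, consider an $(\alpha,\beta,\gamma)$-super hybrid mapping $S$ with $\gamma\neq-1$, a $\rho$-inverse strongly monotone mapping $A$, and a maximal monotone operator $B$ with domain in $C$. Assume that $F(S)\cap(A+B)^{-1}0$ is nonempty. Kuo and Takahashi proved that a hybrid method and a shrinking projection method converge strongly to the point of this set nearest to the initial point. Their step sizes lie in a compact subinterval of $(0,2\rho)$, and their weights $\alpha_n\in[0,1]$ satisfy $\sup_n\alpha_n<1$ and $\liminf_n\alpha_n<1$, respectively. We give one short, self-contained proof of both theorems, in which either condition on the weights may be weakened to $\sum_n(1-\alpha_n)^2=\infty$.

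**Key Words and Phrases**: Hilbert space, super hybrid mapping, maximal monotone operator, hybrid method, shrinking projection method, strong convergence.

**2010 Mathematics Subject Classification**: 47H10, 47H05.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $I$ is the identity, and $F(S)$ is the fixed point set of a mapping $S:C\to H$. Given $\rho>0$, one calls $A:C\to H$ *$\rho$-inverse strongly monotone* when

$$\langle u-v,Au-Av\rangle\ge\rho\|Au-Av\|^2,\quad\forall u,v\in C.$$

A set-valued operator $B$ on $H$, with domain $D(B)$, is *monotone* when $\langle u-v,u^*-v^*\rangle\ge0$ for $u^*\in Bu$ and $v^*\in Bv$. It is *maximal monotone* when, in addition, it has no proper monotone extension. Following Kocourek, Takahashi and Yao [9], for $\alpha,\beta,\gamma\in\mathbb R$ we call $S:C\to H$ *$(\alpha,\beta,\gamma)$-super hybrid* when

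$$\begin{aligned}
&\alpha\|Su-Sv\|^2+(1-\alpha+\gamma)\|u-Sv\|^2\\
&\quad\le\big(\beta+(\beta-\alpha)\gamma\big)\|Su-v\|^2+\big(1-\beta-(\beta-\alpha-1)\gamma\big)\|u-v\|^2\\
&\qquad+(\alpha-\beta)\gamma\|u-Su\|^2+\gamma\|v-Sv\|^2
\end{aligned}\tag{1.1}$$

for all $u,v\in C$. The case $\gamma=0$ defines the generalized hybrid mappings, among which are the nonexpansive ones.

Kuo and Takahashi [10, Theorems 3.1 and 3.2] approximated a point of $F(S)\cap(A+B)^{-1}0$ in two ways. The first is the hybrid method of Nakajo and Takahashi [12], which goes back to Haugazeau [8]. The second is the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. The two proofs in [10] are separate. Both quote from [17] a reduction to generalized hybrid mappings and a demiclosedness lemma, and the second also uses Tsukada's theorem on Mosco convergence [18].

The closest general approach is the weak-to-strong principle of Bauschke and Combettes [3], which Chancelier [5] carried over to the shrinking projection method; see also [2, 6]. It gives strong convergence once every weak cluster point of the iterates is known to be a solution. To use it here, one must still establish the necessary properties of $S$ and of the forward-backward mappings. Under the hypothesis $\liminf_n\alpha_n<1$ of the second theorem, a further argument is needed as well, since the residuals are at first controlled only along a subsequence.

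In this paper, we shorten the proof at three places.

1. We pass to the limit directly in (1.1). The parameters $\alpha$ and $\beta$ cancel, and the one remaining inequality replaces both results quoted from [17].
2. A single comparison of two forward-backward steps gives the descent estimate and also identifies the limit as a zero of $A+B$. We need no nonexpansiveness or averagedness of these steps, no convergence of $\{Ax_n\}$, and no closedness property of the graph of $B$ or $A+B$.
3. We show that only one weak cluster point has to be a solution. The inequality that bounds the iterates then forces the whole sequence to converge strongly. Thus the two methods have the same proof, and Mosco convergence is not needed.

The estimates themselves are elementary and have antecedents, which we indicate where they occur. The contribution is the shorter route. Besides the existence of resolvents, which the statement already presupposes, it uses only basic facts about Hilbert spaces.

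## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. If $u_k\rightharpoonup u$, then $\{u_k\}$ is bounded, $\|u\|\le\liminf_k\|u_k\|$, and $\langle u_k,v_k\rangle\to\langle u,v\rangle$ whenever $v_k\to v$.

For a nonempty closed convex set $D$, the point $P_Dx$ of $D$ nearest to $x$ is characterized in $D$ by

$$\langle P_Dx-z,\,x-P_Dx\rangle\ge0,\quad\forall z\in D.\tag{2.1}$$

For $u,v\in H$, the set $\{z\in H:\|u-z\|\le\|v-z\|\}$ is closed and convex, because $\|u-z\|^2-\|v-z\|^2$ is continuous and affine in $z$.

The first lemma contains all that we need about $S$. For $\gamma=0$ it is due to Takahashi, Wong and Yao [16, Lemma 3.1]; see also [1, Lemma 2.1]. The mapping $T$ is the one used in [17], but we do not have to show that it is generalized hybrid.

**Lemma 2.1.** *Suppose that $S:C\to H$ is $(\alpha,\beta,\gamma)$-super hybrid with $\gamma\ne-1$, and set $T=\frac1{1+\gamma}S+\frac\gamma{1+\gamma}I$. If $\{u_k\}\subset C$, $u_k\rightharpoonup p$ and $u_k-Tu_k\to0$, then $p\in F(S)$ and*

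$$\|Tv-p\|\le\|v-p\|,\quad\forall v\in C.\tag{2.2}$$

*In particular, (2.2) holds for every $p\in F(S)$.*

*Proof.* Since $I-S=(1+\gamma)(I-T)$, we have $F(S)=F(T)$ and $u_k-Su_k\to0$. Fix $v\in C$ and put $u=u_k$ in (1.1). As $\{u_k\}$ is bounded, replacing $Su_k$ by $u_k$ changes each term by $o(1)$. After this replacement $\alpha$ and $\beta$ cancel, leaving

$$(1+\gamma)\big(\|u_k-Sv\|^2-\|u_k-v\|^2\big)-\gamma\|v-Sv\|^2\le o(1).$$

The left side equals

$$\|v-Sv\|^2+2(1+\gamma)\langle u_k-v,v-Sv\rangle=(1+\gamma)^2\big(\|v-Tv\|^2+2\langle u_k-v,v-Tv\rangle\big),$$

which tends to $(1+\gamma)^2\big(\|Tv-p\|^2-\|v-p\|^2\big)$. This proves (2.2), and the choice $v=p$ gives $Tp=p$. For the last assertion, take the constant sequence $u_k=p$. □

Let $B$ be maximal monotone with $D(B)\subset C$. By Minty's theorem [11], for each $\lambda>0$ the resolvent $J_\lambda=(I+\lambda B)^{-1}$ is a single-valued mapping of $H$ into $D(B)$. Given $A:C\to H$, define the forward-backward mapping $G_\lambda=J_\lambda(I-\lambda A):C\to C$. The definition gives at once

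$$\frac{u-G_\lambda u}{\lambda}-Au\in B(G_\lambda u),\quad\forall u\in C,\qquad\text{and}\qquad F(G_\lambda)=(A+B)^{-1}0.\tag{2.3}$$

Both conclusions of the next lemma are known; we obtain them from one inequality. Completing the square as in (2.4) is a familiar device for inverse strongly monotone mappings; compare the treatments of forward-backward splitting in [7, 14].

**Lemma 2.2.** *Suppose that $A:C\to H$ is $\rho$-inverse strongly monotone and that $B$ is maximal monotone with $D(B)\subset C$.*

(1) *If $u\in C$, $z\in(A+B)^{-1}0$ and $\lambda>0$, then*

$$\|G_\lambda u-z\|^2+\Big(1-\frac\lambda{2\rho}\Big)\|u-G_\lambda u\|^2\le\|u-z\|^2.$$

(2) *If $\{u_k\}\subset C$, $u_k\rightharpoonup p$, $\inf_k\lambda_k>0$ and $u_k-G_{\lambda_k}u_k\to0$, then $p\in(A+B)^{-1}0$.*

*Proof.* For $u,v\in C$ and $\lambda>0$, put

$$r=u-G_\lambda u,\qquad s=v-G_\rho v,\qquad d=G_\lambda u-G_\rho v=(u-v)-(r-s).$$

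By (2.3), the monotonicity of $B$ and the hypothesis on $A$,

$$\begin{aligned}
\Big\langle\frac r\lambda-\frac s\rho,\,d\Big\rangle&\ge\langle Au-Av,d\rangle\\
&\ge\rho\|Au-Av\|^2-\|Au-Av\|\,\|r-s\|\ge-\frac{\|r-s\|^2}{4\rho}.
\end{aligned}\tag{2.4}$$

(1) Take $v=z$. Then $s=0$ and $d=G_\lambda u-z$, so (2.4) yields

$$\|u-z\|^2=\|d+r\|^2\ge\|d\|^2+\Big(1-\frac\lambda{2\rho}\Big)\|r\|^2.$$

(2) Take $v=p$, $u=u_k$ and $\lambda=\lambda_k$. Then $s$ is fixed, while $r\to0$, $r/\lambda\to0$ and $d\rightharpoonup s$. In the limit, (2.4) reads $-\|s\|^2/\rho\ge-\|s\|^2/(4\rho)$. Hence $s=0$, that is, $p\in F(G_\rho)=(A+B)^{-1}0$. □

## 3. Strong convergence theorems

We treat the two methods together. In the following theorem, rule (H) gives the hybrid method and rule (S) gives the shrinking projection method.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $A:C\to H$ is $\rho$-inverse strongly monotone with $\rho>0$, that $B$ is maximal monotone with $D(B)\subset C$ and resolvents $J_\lambda$, and that $S:C\to H$ is $(\alpha,\beta,\gamma)$-super hybrid with $\gamma\neq-1$. Assume that*

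$$\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset.$$

*Choose $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}$ such that, for some constants $b$ and $c$,*

$$\sum_{n=1}^\infty(1-\alpha_n)^2=\infty\quad\text{and}\quad0<b\le\lambda_n\le c<2\rho.\tag{3.1}$$

*Starting from $x_1=x\in C$ and $D_1=C$, define for $n\ge1$*

$$\begin{cases}
z_n=J_{\lambda_n}(I-\lambda_nA)x_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)\big(\frac1{1+\gamma}Sz_n+\frac\gamma{1+\gamma}z_n\big),\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
D_{n+1}=C_n\cap Q_n\ \ \text{(H)}\qquad\text{or}\qquad D_{n+1}=C_n\cap D_n\ \ \text{(S)},\\
x_{n+1}=P_{D_{n+1}}x.
\end{cases}\tag{3.2}$$

*Then $\Omega$ is closed and convex and, whichever rule is used at each step, $\{x_n\}$ is well defined and converges strongly to $P_\Omega x$.*

*Proof.* Let $T$ and $G_\lambda$ be as in Section 2. We have

$$\Omega=\{z\in C:\|Tv-z\|\le\|v-z\|\text{ and }\|G_\rho v-z\|\le\|v-z\|,\ \forall v\in C\}.$$

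Indeed, Lemmas 2.1 and 2.2(1) give one inclusion, and $v=z$ gives the other. So $\Omega$ is closed and convex.

Put $\kappa=1-c/(2\rho)>0$. Suppose that $D_n$ is closed and convex, $\Omega\subset D_n\subset C$ and $x_n=P_{D_n}x$, as is the case for $n=1$. The same two lemmas give

$$\|Tz_n-z\|^2\le\|z_n-z\|^2\le\|x_n-z\|^2-\kappa\|x_n-z_n\|^2,\quad\forall z\in\Omega.\tag{3.3}$$

Since $y_n$ is a convex combination of $x_n$ and $Tz_n$, it follows that $\Omega\subset C_n$. Also, $D_n\subset Q_n$ by (2.1). Under either rule, therefore, $D_{n+1}$ is closed and convex and

$$\Omega\subset D_{n+1}\subset C_n\cap Q_n.$$

By induction, the sequence is well defined and these relations hold for all $n$.

The inequality defining $Q_n$ can be written as

$$\|x_n-z\|^2\le\|x-z\|^2-\|x-x_n\|^2,\quad\forall z\in Q_n.\tag{3.4}$$

Taking $z\in\Omega$ shows that $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ shows that $\|x-x_n\|$ is nondecreasing, with a finite limit $\ell$, and that $\sum_n\|x_n-x_{n+1}\|^2\le\ell^2$. Because $x_{n+1}\in C_n$,

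$$(1-\alpha_n)\|x_n-Tz_n\|=\|x_n-y_n\|\le2\|x_n-x_{n+1}\|.$$

Thus $\sum_n(1-\alpha_n)^2\|x_n-Tz_n\|^2<\infty$, and (3.1) forces $\liminf_n\|x_n-Tz_n\|=0$.

Choose a subsequence with $x_{n_i}-Tz_{n_i}\to0$ and $x_{n_i}\rightharpoonup p\in C$. For a fixed $z\in\Omega$, (3.3) and boundedness give

$$\kappa\|x_{n_i}-z_{n_i}\|^2\le\|x_{n_i}-z\|^2-\|Tz_{n_i}-z\|^2\to0.$$

Hence $z_{n_i}\rightharpoonup p$ and $z_{n_i}-Tz_{n_i}\to0$. Applying Lemma 2.1 to $\{z_{n_i}\}$ and Lemma 2.2(2) to $\{x_{n_i}\}$, we obtain $p\in\Omega$.

Now $p$ lies in every $Q_n$, and $\|x-p\|\le\ell$ by weak lower semicontinuity of the norm. So (3.4) with $z=p$ gives, for the whole sequence,

$$\|x_n-p\|^2\le\ell^2-\|x-x_n\|^2\to0.$$

Finally, (3.4) also gives $\|x-z\|\ge\ell\ge\|x-p\|$ for every $z\in\Omega$. Therefore $p=P_\Omega x$. □

The square summability of the steps is obtained here as in [3, Theorem 3.5]. The passage from $x_{n_i}-Tz_{n_i}\to0$ to $x_{n_i}-z_{n_i}\to0$ is the usual argument for compositions with a strongly nonexpansive mapping in the sense of Bruck and Reich [4].

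Both main theorems of [10] are special cases. The constant $\rho$ is denoted there by $\alpha$; no relation between it and the parameters of $S$ is required.

**Corollary 3.2** (Kuo and Takahashi [10, Theorems 3.1 and 3.2])**.** *Let $C$, $A$, $B$, $S$, $\Omega$ and $\{\lambda_n\}$ satisfy the hypotheses of Theorem 3.1, and let $\{\alpha_n\}\subset[0,1]$. The sequence defined by $x_1=x\in C$, $D_1=C$ and (3.2) converges strongly to $P_\Omega x$ in each of the following cases:*

(1) *rule* (H) *is used throughout, and $\alpha_n\le a<1$ for all $n$;*

(2) *rule* (S) *is used throughout, and $\liminf_n\alpha_n<1$.*

*Proof.* In either case $1-\alpha_n$ does not tend to $0$, so (3.1) holds. □

In case (2), $D_{n+1}=\{z\in D_n:\|y_n-z\|\le\|x_n-z\|\}$, so our sets $D_n$ are exactly the sets called $C_n$ in [10, Theorem 3.2].

## 4. Applications

We close by noting that Theorems 4.1 and 4.2 of [10] also hold for either rule under the weaker condition on $\{\alpha_n\}$. The specializations are those made in [10]. For $A:C\to H$, write

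$$VI(A,C)=\{u\in C:\langle Au,v-u\rangle\ge0,\ \forall v\in C\}.$$

**Theorem 4.1.** *Suppose that $A:C\to H$ is $\rho$-inverse strongly monotone, that $S:C\to H$ is $(\alpha,\beta,\gamma)$-super hybrid with $\gamma\ne-1$, and that $F(S)\cap VI(A,C)\ne\emptyset$. Let $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}$ satisfy (3.1). Define $\{x_n\}$ by $x_1=x\in C$, $D_1=C$ and (3.2), with the first line replaced by*

$$z_n=P_C(x_n-\lambda_nAx_n).$$

*Then $x_n\to P_{F(S)\cap VI(A,C)}x$.*

*Proof.* Let $Bu=\{w\in H:\langle w,v-u\rangle\le0,\ \forall v\in C\}$ for $u\in C$, and $Bu=\emptyset$ otherwise. This is the subdifferential of the indicator function of $C$. That function is proper, convex and lower semicontinuous, so $B$ is maximal monotone [13]. We have $(A+B)^{-1}0=VI(A,C)$ by definition and $J_\lambda=P_C$ by (2.1). Theorem 3.1 now applies. □

For $0\le k<1$, a mapping $S:C\to H$ is a *$k$-strict pseudo-contraction* when

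$$\|Su-Sv\|^2\le\|u-v\|^2+k\|(u-Su)-(v-Sv)\|^2,\quad\forall u,v\in C.\tag{4.1}$$

It is *nonexpansive* when this holds with $k=0$.

**Theorem 4.2.** *Suppose that $U:C\to C$ is nonexpansive, that $S:C\to H$ is a $k$-strict pseudo-contraction with $0\le k<1$, and that $F(S)\cap F(U)\ne\emptyset$. Let $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}$ satisfy (3.1) with $\rho=\frac12$. Define $\{x_n\}$ by $x_1=x\in C$, $D_1=C$ and (3.2), with the first two lines replaced by*

$$z_n=(1-\lambda_n)x_n+\lambda_nUx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)\big((1-k)Sz_n+kz_n\big).$$

*Then $x_n\to P_{F(S)\cap F(U)}x$.*

*Proof.* Put $A=I-U$. Expanding $\|(u-v)-(Au-Av)\|^2\le\|u-v\|^2$ shows that $A$ is $\frac12$-inverse strongly monotone. Clearly $F(U)\subset VI(A,C)$, and testing the variational inequality with $v=Uu$ gives the reverse inclusion. Since $C$ is convex and $0<\lambda_n<1$, we have $z_n=P_C(x_n-\lambda_nAx_n)$.

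Next, substitute the identity

$$\begin{aligned}
\|(u-Su)-(v-Sv)\|^2={}&\|u-Su\|^2+\|v-Sv\|^2+\|u-v\|^2+\|Su-Sv\|^2\\
&-\|u-Sv\|^2-\|Su-v\|^2
\end{aligned}$$

into (4.1) and divide by $1-k$. The result is (1.1) with $(\alpha,\beta,\gamma)=(1,0,\frac k{1-k})$. For this $\gamma$ we have $\frac1{1+\gamma}=1-k$ and $\frac\gamma{1+\gamma}=k$, so the assertion follows from Theorem 4.1. □

## References

[1] K. Aoyama, *A quasinonexpansive extension of a mapping with an attractive point in a Hilbert space*, arXiv:2202.01419.

[2] K. Aoyama, F. Kohsaka, W. Takahashi, *Strong convergence theorems by shrinking and hybrid projection methods for relatively nonexpansive mappings in Banach spaces*, in: Nonlinear Analysis and Convex Analysis, Yokohama Publishers, Yokohama, 2009, 7–26.

[3] H.H. Bauschke, P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26**(2001), 248–264.

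[4] R.E. Bruck, S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math., **3**(1977), 459–470.

[5] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393.

[6] P.L. Combettes, *Strong convergence of block-iterative outer approximation methods for convex optimization*, SIAM J. Control Optim., **38**(2000), 538–565.

[7] P.L. Combettes, *The geometry of monotone operator splitting methods*, arXiv:2310.08443.

[8] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[9] P. Kocourek, W. Takahashi, J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math., **14**(2010), 2497–2511.

[10] D. Kuo, W. Takahashi, *Strong convergence theorems by hybrid methods for maximal monotone operators and generalized hybrid mappings*, Fixed Point Theory, **16**(2015), 107–126.

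[11] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29**(1962), 341–346.

[12] K. Nakajo, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl., **279**(2003), 372–379.

[13] R.T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math., **33**(1970), 209–216.

[14] B.F. Svaiter, *A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method*, arXiv:1204.1353.

[15] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276–286.

[16] W. Takahashi, N.-C. Wong, J.-C. Yao, *Attractive points and Halpern-type strong convergence theorems in Hilbert spaces*, J. Fixed Point Theory Appl., **17**(2015), 301–311.

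[17] W. Takahashi, J.-C. Yao, P. Kocourek, *Weak and strong convergence theorems for generalized hybrid nonself-mappings in Hilbert spaces*, J. Nonlinear Convex Anal., **11**(2010), 567–586.

[18] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory, **40**(1984), 301–309.
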